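# Sharp variance asymptotics for the spherical-radial decomposition in finite and infinite dimensions, with application to joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical-radial decomposition (SRD) estimates a Gaussian probability by sampling directions and integrating exactly along rays. Wang and Stadler proved that its variance advantage over Monte Carlo is $O(K^{-1/2})$ in the dimension $K$ of the decomposition, provided that the random variable has fixed finite rank and its mean is feasible. We remove both hypotheses and find the exact asymptotics. For every Gaussian series and every Borel convex set, the advantage of their hybrid estimator, multiplied by $\sqrt{2\pi K}$, converges in $[0,\infty]$. The limit is finite exactly when the total convex influence of the set is finite. It equals this influence if the probability is at least $1/2$ or the mean is an interior point. A matching upper bound holds for every $K$ and does not involve the rank. In finite rank, we determine the optimal order of the constant and show that half-spaces are the worst case at each probability above $1/2$.

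## 1. Introduction

This paper concerns the estimation of probability functions in optimization under uncertainty. A chance constraint requires that $\varphi(u)\ge p$, where

$$\varphi(u)=\mathbb P\big(g(u,\bar\xi+\zeta)\le0\big),\qquad \zeta=\sum_{k=1}^\infty X_ke_k. \tag{1.1}$$

Here the $X_k$ are independent standard Gaussians, and the series converges almost surely in a separable Banach space. A Karhunen–Loève expansion is the typical case. Some modes $e_k$ may vanish.

We fix $u$ and write $\mathscr H$ for the closed span of the modes, which is the support of $\zeta$. We assume only that $0<\varphi<1$ and that the centered feasible set

$$C=\{w\in\mathscr H: g(u,\bar\xi+w)\le0\}$$

is Borel and convex.

The hybrid infinite-dimensional SRD (hiSRD) of Wang and Stadler [16] applies the SRD to the first $K$ coefficients and samples the others. Let $V_K$ be its variance per sample, and let $V_{\rm MC}=\varphi(1-\varphi)$ be that of standard Monte Carlo. If $e_k=0$ for $k>r$ and the mean is strictly feasible, then [16, Theorem 2.2] gives

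$$V_{\rm MC}-V_K\le C_r/\sqrt K\qquad(K\ge r), \tag{1.2}$$

with an unspecified constant that depends on $r$. No lower bound is proved there, and (1.2) does not cover series with infinitely many nonzero terms. Our main result, Theorem 2.2, identifies the limit of $\sqrt K(V_{\rm MC}-V_K)$ for every problem of the form (1.1).

### 1.1. Approach

One cannot let $r\to\infty$ in (1.2), because $C_r$ must grow like $\sqrt r$. We instead bound the variance gap from both sides by integrals against a signed measure on the boundary of the feasible set. Its positive part records where rays leave the set, and its negative part records where they enter.

Entry points are the main difficulty, since the rays of hiSRD start at random points that may be infeasible. Convexity bounds their total weight by an absolute constant, whichever coordinates are decomposed. Applying this fact to blocks of late coordinates, we show that the boundary measures either converge in total variation or have mass tending to infinity. A central limit theorem for the radius under these measures then gives the limit.

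### 1.2. Related literature

The inequality $V_K\le V_{\rm MC}$ for the finite-dimensional SRD appears in [15]. Henrion, Stadler and Wechsung [9] show that, in fixed dimension, the variance ratio tends to zero for very large, very small and nearly spherical sets. To our knowledge, (1.2) is the best previous result on the decay of the gap with $K$.

The constant in our limit is the *total convex influence*, introduced in finite dimensions by De, Nadimpalli and Servedio [4, 5]. We use the normalization of [11]. For an intersection of $M$ half-spaces containing the origin, it is $O(\log M)$ by [5, Proposition 69].

Several of our tools are classical. Lemma 3.2 is Nazarov's inequality [12]. Boundary measures in Gaussian spaces come from the theory of functions of bounded variation [8]. Caselles, Lunardi, Miranda and Novaga [2] used log-concavity to show that open convex sets have finite perimeter, and they found a closed convex set of infinite perimeter. Propositions 5.1 and 5.3 are in the same spirit. We also use Rényi's mixing argument [14], the maximal correlation bound of [6], and the spherical comparison argument of Landau and Shepp [10].

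### 1.3. Contributions and limitations

The contributions are as follows.

1. We prove an exact limit for every convex set, a necessary and sufficient condition for the bound $O(K^{-1/2})$, and a rank-free estimate for every $K$ (Theorem 2.2).
2. In the setting of (1.2), we show that the best constant lies between $\sqrt r/4$ and $\sqrt{r/12}$. We also give a uniform error term and the sharp lower bound for $\varphi>1/2$ (Section 4).
3. If the mean is interior, we show that the limit is positive and finite, that it does not depend on the expansion, and that the truncated SRD has the same limit (Theorem 5.2). Without an interior point, the decay can be arbitrarily slow (Proposition 5.3).

The analysis is restricted to Gaussian distributions and independent samples, and it does not treat gradient estimators. In infinite rank we obtain no rate of convergence to the limit.

### 1.4. Examples

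Both applications in [16] have the form (1.1).

**Example 1.1 (PDE optimal control).** The solution of a linear elliptic equation with Gaussian data is a Gaussian series in $L^2(\mathcal D)$. Almost-everywhere state bounds define a closed convex set, which may have empty interior. Theorem 2.2 applies without any continuity assumption on the state.

**Example 1.2 (Gaussian process regression).** A posterior process with continuous paths on a compact domain is a Gaussian series in the space of continuous functions. If its mean keeps a positive distance from the prescribed bounds, then $0\in\operatorname{int}C$, and Theorem 5.2 also applies.

### 1.5. Notation

Let $\gamma$ be the law of $X=(X_k)$ on $\mathbb R^{\mathbb N}$. We use the same letter for the standard Gaussian measure on any subset of the coordinates. The set

$$A=\Big\{x\in\mathbb R^{\mathbb N}:\ \sum_kx_ke_k\text{ converges to a point of }C\Big\}$$

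is Borel and convex, and $\varphi=\gamma(A)$. We put $\varepsilon=1-\varphi$. Interiors of $C$ are taken in $\mathscr H$.

For finite $S\subset\mathbb N$, we write $x=(y,z)$ with $y\in\mathbb R^S$, and we let $A_z=\{y:(y,z)\in A\}$. For objects indexed by $S$, a subscript $K$ means $S=\{1,\dots,K\}$, and $(m,K]$ means $S=\{m+1,\dots,K\}$. Further,

$$R_K=(x_1^2+\dots+x_K^2)^{1/2},\qquad T_K=(R_K^2-K)/\sqrt{2K}.$$

The standard normal distribution function and density are $\Phi$ and $\phi$. Those of $\chi_K$ are $F_K$ and $f_K$. The total variation norm is $\|\cdot\|$, and $t_-=\max\{-t,0\}$.

## 2. Dimension dependency of the hybrid decomposition

We recall the estimator, study the contribution of one endpoint of a ray, and state the main theorem.

### 2.1. Review of hiSRD

Take $S=\{1,\dots,K\}$ and write $X=(R_K\nu,Z)$. The radius $R_K\sim\chi_K$, the uniform direction $\nu\in\mathbb S^{K-1}$ and the remainder $Z$ are independent.

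For each $(v,z)$, the set $\{\rho>0:(\rho v,z)\in A\}$ is an interval. If it has positive length, call its endpoints $\rho_{\rm in}<\rho_{\rm out}\le\infty$. Otherwise set both equal to zero. The endpoints are essential extrema, so they are Borel functions of $(v,z)$ by Fubini's theorem. One sample of hiSRD is

$$p_K=F_K(\rho_{\rm out})-F_K(\rho_{\rm in})=\mathbb E[1_A\mid\nu,Z].$$

Since $\mathbb Ep_K=\varphi$ and $V_K=\operatorname{Var}p_K$, the variance gap is

$$\Delta_K:=V_{\rm MC}-V_K=\mathbb E[p_K(1-p_K)]. \tag{2.1}$$

If $e_k=0$ for $k>r$ and $K\ge r$, this is the quantity in (1.2).

### 2.2. Exact rate of degeneration

For $0<\rho<\infty$, define

$$q_K(\rho)=\rho f_K(\rho),\qquad \omega_K(\rho)=\frac{F_K(\rho)(1-F_K(\rho))}{q_K(\rho)}.$$

Both functions are set to zero at $0$ and $\infty$. Note that $q_K'=(K-\rho^2)f_K$.

**Lemma 2.1.**

(a) *For every $K\ge1$, we have $0\le\omega_K\le K^{-1/2}$.*

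(b) *Let $\eta_K$ be finite positive measures on $\mathbb R^{\mathbb N}$ whose images under $T_K$ converge weakly to $c$ times the standard normal law. Then $\sqrt{2\pi K}\int\omega_K(R_K)\,d\eta_K\to c$.*

*Proof.* (a) For $K=1$, multiply the bounds $F_1(\rho)\le\sqrt{2/\pi}\,\rho$ and $1-F_1(\rho)\le e^{-\rho^2/2}$. For $K=2$, we have $\omega_2(\rho)=(1-e^{-\rho^2/2})/\rho^2\le1/2$.

Let $K\ge3$ and $\kappa=K/2$. The function $Q=q_K\circ F_K^{-1}$ vanishes at $0$ and $1$. It is concave, since $Q'=K-(F_K^{-1})^2$. Hence $Q(p)\ge2Q(\frac12)p(1-p)$, and it suffices to show $Q(\frac12)\ge\sqrt K/2$.

With $w=\rho^2/2$, we have $q_K=2w^\kappa e^{-w}/\Gamma(\kappa)$, which increases for $w<\kappa$. The median of the gamma distribution of shape $\kappa$ lies in $(\kappa-\frac13,\kappa)$ [3]. Stirling's bound $\Gamma(\kappa)\le\sqrt{2\pi/\kappa}\,(\kappa/e)^\kappa e^{1/(12\kappa)}$ therefore gives

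$$Q(\tfrac12)\ge\sqrt{K/\pi}\,\Big(1-\frac1{3\kappa}\Big)^{\kappa}e^{1/3-1/(12\kappa)}.$$

The factor multiplying $\sqrt{K/\pi}$ increases with $\kappa$. At $\kappa=3/2$ it exceeds $0.9>\sqrt\pi/2$.

(b) Put $\rho^2=K+t\sqrt{2K}$. The central limit theorem and Stirling's formula give $F_K(\rho)\to\Phi(t)$ and $q_K(\rho)/\sqrt{2K}\to\phi(t)$, locally uniformly in $t$. Thus $\sqrt{2K}\,\omega_K\to\Phi(1-\Phi)/\phi$ locally uniformly, and these functions are uniformly bounded by (a). It follows that

$$\sqrt{2K}\int\omega_K(R_K)\,d\eta_K\to c\int_{\mathbb R}\Phi(1-\Phi)\,dt=\frac c2\,\mathbb E|X_1-X_2|=\frac c{\sqrt\pi}.\qquad\square$$

The limit is expressed through the quantities

$$I_S=\sum_{k\in S}\mathbb E[1_A(1-X_k^2)],\qquad J_K=\mathbb E[q_K(\rho_{\rm in})+q_K(\rho_{\rm out})].$$

The next theorem is proved in Appendix A, using the lemmas of Section 3.

**Theorem 2.2.** *Let $C$ be any Borel convex set.*

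(i) *The limits $I=\lim_KI_K\in[-\varepsilon/2,\infty]$ and $J=\lim_KJ_K\in[0,\infty]$ exist, and $I\le J\le I+\varepsilon$. If $\varphi\ge1/2$ or $0\in\operatorname{int}C$, then $J=I$.*

(ii) *For every $K\ge1$,*

$$V_{\rm MC}-V_K\le\frac{J_K}{\sqrt K}\le\frac{I+\frac32\varepsilon}{\sqrt K}.$$

(iii) *In $[0,\infty]$,*

$$\lim_{K\to\infty}\sqrt{2\pi K}\,(V_{\rm MC}-V_K)=J.$$

*In particular, $V_{\rm MC}-V_K=O(K^{-1/2})$ if and only if $I<\infty$.*

We call $I=I(A)$ the total convex influence. It can differ from $J$. For the slab $\{a\le x_1\le b\}$ with $a>0$, one has $I=b\phi(b)-a\phi(a)$ and $J=b\phi(b)+a\phi(a)$.

The constant $1$ in the first inequality of (ii) cannot be lowered uniformly in $K$. For $A=\{|x_1|\le c\}$, the ratio $\Delta_1/J_1=\omega_1(c)$ tends to $1$ as $c\to0$.

## 3. Boundary measures of the feasible set

We now define the boundary measures and represent them in two ways. The first representation relates them to the variance, and the second gives bounds that do not depend on the dimension.

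### 3.1. Definition of the measures

A *test function* is a bounded $C^1$ function of finitely many coordinates with bounded gradient. Test functions determine finite signed Borel measures on $\mathbb R^{\mathbb N}$.

For $S=\{k\}$, the section $A_z$ is an interval. When it has positive length, let $y^-(z)<y^+(z)$ be its endpoints. Define a finite signed measure $\mu_k$ by

$$\int\psi\,d\mu_k=\int\big[\psi(y^+,z)\phi(y^+)-\psi(y^-,z)\phi(y^-)\big]\,\gamma(dz). \tag{3.1}$$

Infinite endpoints and sections of length zero contribute nothing. The measure $x_k\mu_k$ is also finite, because $t\phi(t)$ is bounded. The fundamental theorem of calculus gives

$$\int\psi\,d\mu_k=\mathbb E[1_A(\partial_k\psi-X_k\psi)] \tag{3.2}$$

for test functions and for their products with $x_k$. For finite $S$, put

$$\lambda_S=\sum_{k\in S}x_k\mu_k,\qquad N_S=\|\lambda_S^-\|,\qquad P_S=\|(\mu_k)_{k\in S}\|.$$

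Here $\lambda_S^-$ is the negative part, and the variation of the vector measure is taken with respect to the Euclidean norm. By (3.2),

$$\lambda_S(\mathbb R^{\mathbb N})=I_S,\qquad\|\lambda_S\|=I_S+2N_S. \tag{3.3}$$

### 3.2. Representation along rays

**Lemma 3.1.** *We have $\|\lambda_K\|=J_K$. If $\psi$ is Borel, $|\psi|\le1$, and $\psi(\rho v,z)$ does not depend on $\rho>0$, then*

$$\int\psi\,\omega_K(R_K)\,d\lambda_K\le\Delta_K\le\int\omega_K(R_K)\,d|\lambda_K|. \tag{3.4}$$

*Proof.* For a test function $f$, (3.2) gives

$$\int f\,d\lambda_K=\mathbb E\big[1_A\big(R_K\partial_\rho f+(K-R_K^2)f\big)\big].$$

Since $\partial_\rho(fq_K)=(\rho\,\partial_\rho f+(K-\rho^2)f)f_K$, integration along each ray yields

$$\int f\,d\lambda_K=\mathbb E[f(\rho_{\rm out}\nu,Z)q_K(\rho_{\rm out})]-\mathbb E[f(\rho_{\rm in}\nu,Z)q_K(\rho_{\rm in})]. \tag{3.5}$$

The two positive measures on the right are carried by the disjoint sets $\{R_K=\rho_{\rm out}>\rho_{\rm in}\}$ and $\{R_K=\rho_{\rm in}<\rho_{\rm out}\}$. They are therefore $\lambda_K^+$ and $\lambda_K^-$, and $\|\lambda_K\|=J_K$.

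Put $a=F_K(\rho_{\rm in})$ and $b=F_K(\rho_{\rm out})$. The outer terms of (3.4) are

$$\mathbb E\big[\psi\,(b(1-b)-a(1-a))\big]\quad\text{and}\quad\mathbb E\big[b(1-b)+a(1-a)\big].$$

With $p_K=b-a$, we have

$$|b(1-b)-a(1-a)|=p_K|1-a-b|\le p_K(1-p_K)=b(1-b)+a(1-a)-2a(1-b).$$

Now (3.4) follows from (2.1). $\square$

### 3.3. Representation on sections

Let $B\subset\mathbb R^d$ be convex with nonempty interior. Let $\sigma_B$ be surface measure on $\partial B$, weighted by the standard Gaussian density $\phi_d$. Almost every $y\in\partial B$ has a unique outer unit normal $n(y)$, and we put $t(y)=y\cdot n(y)$. If $B$ has empty interior, we set $\sigma_B=0$. The Mills ratio is

$$\mathsf m(t)=\int_0^\infty e^{-st-s^2/2}\,ds=\frac{1-\Phi(t)}{\phi(t)}.$$

We include the short proof of Nazarov's inequality because we need it when $0\notin B$.

**Lemma 3.2** ([12]). *For every convex $B$, we have $\int\mathsf m(t)\,d\sigma_B\le1-\gamma(B)$.*

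*Proof.* The map $(y,s)\mapsto y+sn(y)$, for $s>0$, takes values outside $B$. It does not decrease distances, because $(y-y')\cdot(sn-s'n')\ge0$ and $|sn-s'n'|\ge|s-s'|$. Hence $1-\gamma(B)$ is at least the integral of $\phi_d(y+sn)=\phi_d(y)e^{-st-s^2/2}$ over $\partial B\times(0,\infty)$. $\square$

**Lemma 3.3.** *For every finite $S$,*

$$N_S\le\varepsilon/2,\qquad N_S\le\sqrt{P_S},\qquad P_S\le I_S+\varepsilon.$$

*If $\varphi\ge1/2$ or $0\in\operatorname{int}C$, then $N_K\to0$.*

*Proof.* Apply the Gauss–Green formula to (3.2) on each section $A_z\subset\mathbb R^S$. This gives

$$\mu_k(dy,dz)=n_k(y)\,\sigma_{A_z}(dy)\,\gamma(dz),\qquad k\in S.$$

The kernel is measurable in $z$, since its integrals against test functions are. The total variation of a disintegrated measure is computed fiber by fiber, so

$$P_S=\mathbb E\int d\sigma_{A_Z},\qquad I_S=\mathbb E\int t\,d\sigma_{A_Z},\qquad N_S=\mathbb E\int t_-\,d\sigma_{A_Z}. \tag{3.6}$$

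For all real $t$,

$$t_-\le\tfrac12\mathsf m(t),\qquad t_-^2\le\mathsf m(t),\qquad1\le t+\mathsf m(t). \tag{3.7}$$

The first two inequalities hold because $\mathsf m(t)\ge1/(2\phi(t))$ for $t<0$, while $2|t|\phi(t)\le2\phi(1)<1/2$ and $2t^2\phi(t)\le4\phi(\sqrt2)<1$. For the third, $t+\mathsf m(t)$ has derivative $t\,\mathsf m(t)$, so its minimum is $\mathsf m(0)=\sqrt{\pi/2}$. Integrating (3.7) and applying Lemma 3.2 proves the three bounds. The second also uses the Cauchy–Schwarz inequality.

Now take $S=\{1,\dots,K\}$. A supporting half-space with offset $t$ contains $A_z$, so $\Phi(t)\ge\gamma(A_z)$. Also $\sigma_{A_z}\{t<0\}\le1$, since $\mathsf m\ge1$ on that set. Thus

$$\int t_-\,d\sigma_{A_z}\le\min\big\{\tfrac12,\ \big(\Phi^{-1}(\gamma(A_z))\big)_-\big\}.$$

Backward martingale convergence and Kolmogorov's zero-one law give

$$\gamma(A_Z)=\mathbb E[1_A\mid X_{K+1},X_{K+2},\dots]\to\varphi\quad\text{almost surely}. \tag{3.8}$$

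Hence $N_K\to0$ if $\varphi\ge1/2$.

Finally, $0\in A_z$ implies $t\ge0$ on $\partial A_z$. Therefore $N_K\le\frac12\mathbb P(\sum_{k>K}X_ke_k\notin C)$, which tends to zero if $0\in\operatorname{int}C$. $\square$

## 4. Sharp estimates in finite rank

Suppose that $A$ depends only on $x_1,\dots,x_r$, that $0\in A$, and that $K\ge r$. This includes the setting of (1.2). Here $I=\mathbb E[1_A(r-R_r^2)]$ and $\rho_{\rm in}=0$. Since $b(1-b)=\int_0^b(1-2s)\,ds$, the gap is linear in the indicator of $A$:

$$\Delta_K=\mathbb E\big[1_A\,(1-2F_K(R_K))\big]. \tag{4.1}$$

### 4.1. Dependence on the rank

**Theorem 4.1.** *In this setting, with an absolute constant $c_0$,*

$$\Delta_K\le\sqrt{\frac{r\,V_{\rm MC}}{3K}}\le\sqrt{\frac r{12K}},\qquad\Big|\Delta_K-\frac I{\sqrt{2\pi K}}\Big|\le c_0\Big(\frac rK\Big)^{3/2}.$$

*Proof.* The variable $w=1-2F_K(R_K)$ has mean zero and variance $1/3$, and it is symmetric in $X_1,\dots,X_K$. In its Hoeffding decomposition, conditioning on $X_1,\dots,X_r$ retains the fraction $\binom rj/\binom Kj\le r/K$ of the variance of order $j\ge1$. Thus $\operatorname{Var}\mathbb E[w\mid X_1,\dots,X_r]\le r/(3K)$, as in [6]. The first claim follows from (4.1) and the Cauchy–Schwarz inequality.

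The same inequality gives $|I|\le\sqrt{r/2}$, so the second claim is trivial for $K<8r$. Let $K\ge8r$ and $l=K-r$. Let primes denote an independent copy of $X$. Then $w=\mathbb E[\operatorname{sgn}(R_K'^2-R_K^2)\mid X]$.

The difference $R_K'^2-R_K^2$ is the sum of $D=R_r'^2-R_r^2$ and an independent symmetric variable with characteristic function $(1+4\tau^2)^{-l/2}$. Let $\vartheta$ be the density of the latter. Then

$$\Delta_K=2\,\mathbb E\Big[1_A\int_0^D\vartheta(s)\,ds\Big].$$

Fourier inversion and the bound $1-\cos(s\tau)\le s^2\tau^2/2$ give

$$\vartheta(0)=\frac{\Gamma((l-1)/2)}{4\sqrt\pi\,\Gamma(l/2)},\qquad0\le\vartheta(0)-\vartheta(s)\le\frac{\vartheta(0)\,s^2}{8(l-3)}.$$

Since $\mathbb E[1_AD]=I$, we obtain

$$|\Delta_K-2\vartheta(0)I|\le\frac{\vartheta(0)\,\mathbb E|D|^3}{12(l-3)}.$$

To finish, use $\mathbb E|D|^3\le(\mathbb ED^4)^{3/4}=O(r^{3/2})$ and $2\vartheta(0)=(2\pi K)^{-1/2}(1+O(r/K))$. $\square$

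The directional gap $W_{\rm MC}(c)-W_K(c)$ of [16, Theorem 2.2] is $\Delta_K$ for the ball $\{R_r\le c\}$. For this ball $I=q_r(c)$, so

$$W_{\rm MC}(c)-W_K(c)=\frac{c\,f_r(c)}{\sqrt{2\pi K}}+O\big((r/K)^{3/2}\big),$$

uniformly in $c$, $r$ and $K\ge r$. If $K=r$ and $F_r(c)=1/2$, the gap equals $1/4$. The best constant in (1.2) therefore satisfies $\sqrt r/4\le C_r\le\sqrt{r/12}$.

### 4.2. Half-spaces are the worst case

**Proposition 4.2.** *Let $\varphi=\Phi(\beta)>1/2$ and $H=\{x_1\le\beta\}$. If $A$ depends only on $x_1,\dots,x_K$, then*

$$\Delta_K(A)\ge\Delta_K(H)\ge\frac{\beta\phi(\beta)}{\sqrt{2\pi K}}-c_0K^{-3/2}.$$

*Moreover, $I(A)\ge\beta\phi(\beta)$ without any assumption on the rank.*

*Proof.* We adapt the argument of [10]. Regard $A$ as a subset of $\mathbb R^K$ and replace it by its closure, which changes it by a null set. Every half-space containing $A$ has offset at least $\beta$, so $A$ contains the ball of radius $\beta$.

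Let $U_\rho=\{v\in\mathbb S^{K-1}:\rho v\notin A\}$, and let $u_A(\rho)$ be its uniform measure. Define $u_H$ in the same way. Both vanish for $\rho\le\beta$. We claim that

$$u_A(\rho')\ge u_H(\rho')\ \Longrightarrow\ u_A(\rho)\ge u_H(\rho)\qquad(\beta<\rho'<\rho). \tag{4.2}$$

For $K=1$, this holds because $u_A$ is nondecreasing and $u_H=1/2$ on $(\beta,\infty)$.

Let $K\ge2$ and $v\in U_{\rho'}$. There is a half-space $\{y\cdot n\le d\}\supset A$ with $|n|=1$ and $\beta\le d<\rho'v\cdot n$. The set $U_\rho$ contains the open cap of angular radius $\arccos(d/\rho)$ about $n$. Hence it contains the cap about $v$ of radius

$$\delta(d)=\arccos(d/\rho)-\arccos(d/\rho').$$

The function $\delta$ is increasing, so $U_\rho$ contains the $\delta(\beta)$-neighborhood of $U_{\rho'}$. For $H$, the corresponding sets are caps and this inclusion is an equality. Among Borel subsets of the sphere with a given measure, caps minimize the measure of each neighborhood [7]. This proves (4.2).

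Since $\mathbb Eu_A(R_K)=\mathbb Eu_H(R_K)$, there is a finite $\rho_0$ such that $u_A\le u_H$ below $\rho_0$ and $u_A\ge u_H$ above it. For every nondecreasing $f$ with $f(R_K)$ integrable,

$$\mathbb E[(1_H-1_A)f(R_K)]=\mathbb E\big[(u_A-u_H)(R_K)\,(f(R_K)-f(\rho_0))\big]\ge0.$$

The choice $f=2F_K-1$ gives $\Delta_K(A)\ge\Delta_K(H)$ by (4.1). The choice $f(\rho)=\rho^2-K$ gives $I(A)\ge I(H)=\beta\phi(\beta)$. Theorem 4.1 with $r=1$ then bounds $\Delta_K(H)$.

For general $A$, we have $I_K=\mathbb E\,I(A_Z)$, and $I(A_Z)\ge-1/2$ by Lemma 3.2 and (3.7). The finite-dimensional bound, (3.8) and Fatou's lemma give $I\ge\beta\phi(\beta)$. $\square$

## 5. Results for joint chance constraints

We next give conditions for $I<\infty$ that can be checked in applications. They involve

$$G(s)=\gamma(sA)=\mathbb P\big(g(u,\bar\xi+\zeta/s)\le0\big),\qquad s>0,$$

the feasibility probability when the noise is divided by $s$.

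### 5.1. Constraints on a continuum

We use two standard facts. First, $\gamma(B)\ge\gamma(B_0)^{1-\theta}\gamma(B_1)^\theta$ for $0<\theta<1$ and Borel sets with $B\supset(1-\theta)B_0+\theta B_1$, also in $\mathbb R^{\mathbb N}$ [1]. Second, marginals of log-concave functions on Euclidean spaces are log-concave [13].

By the first fact, $G$ is log-concave, and so is $h_S(y)=\mathbb P((y,Z)\in A)$ for finite $S$. The perspective of a convex function is convex, so $(y,s)\mapsto h_S(y/s)^s$ is log-concave. By the second fact,

$$\Lambda_S(s)=\mathbb E\big[h_S(X_S/s)^s\big]=\int h_S(y)^s\,s^{|S|}\phi_{|S|}(sy)\,dy$$

is log-concave on $(0,\infty)$. Differentiating under the integral gives

$$\Lambda_S(1)=\varphi,\qquad\Lambda_S'(1)=I_S+\mathbb E[h_S\log h_S]. \tag{5.1}$$

The martingale $h_m(X_1,\dots,X_m)$ converges to $1_A$. Therefore $\Lambda_m'(1)\to I$.

**Proposition 5.1.** *If $G(s)>0$ for some $s<1$, then*

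$$I\le\frac{\varphi}{1-s}\log\frac{\varphi}{G(s)}.$$

*In particular, $V_{\rm MC}-V_K=O(K^{-1/2})$ whenever $C$ has an interior point, whether or not the mean is feasible.*

*Proof.* Choose convex weights $\alpha_1,\dots,\alpha_n$ with $\sum\alpha_i^2=s^2$. If $Z_1,\dots,Z_n$ are independent copies of $Z=(X_k)_{k>m}$, then $\sum\alpha_iZ_i/s$ has the law of $Z$. By convexity,

$$h_m(y/s)\ge\mathbb P\big((y,Z_i)\in sA\text{ for all }i\big)=\mathbb P((y,Z)\in sA)^n.$$

Martingale convergence for $1_{sA}$ now gives $\liminf_m\Lambda_m(s)\ge G(s)$. By log-concavity,

$$\Lambda_m'(1)\le\frac{\varphi}{1-s}\log\frac\varphi{\Lambda_m(s)}.$$

Let $m\to\infty$. If $C$ has an interior point, then $G(s)>0$ for all $s$, since $\zeta$ has support $\mathscr H$. $\square$

The truncated SRD replaces $\zeta$ by $\zeta_K=\sum_{k\le K}X_ke_k$. Let $\Delta_K^{\rm tr}$ be its variance advantage over Monte Carlo for the same truncated problem. The following theorem is proved in Appendix B.

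**Theorem 5.2.** *Suppose that $0\in\operatorname{int}C$, as holds when $g(u,\cdot)$ is continuous and $g(u,\bar\xi)<0$. Then $G$ is differentiable at $1$, and*

$$\lim_{K\to\infty}\sqrt{2\pi K}\,\Delta_K=\lim_{K\to\infty}\sqrt{2\pi K}\,\Delta_K^{\rm tr}=I=G'(1)\in(0,\infty).$$

The number $G'(1)$ depends only on $C$ and the law of $\zeta$. Thus, in this case, a different choice of modes changes neither the limit nor the final bound in Theorem 2.2(ii).

Convexity alone gives no rate.

**Proposition 5.3.** *Let the $e_k$ be nonzero orthogonal vectors in a Hilbert space, and let $0<\delta_K\to0$. There is a closed symmetric convex set $C$ with $\varphi\ge2/3$ and $\limsup_K\Delta_K/\delta_K=\infty$.*

*Proof.* Choose $K_1<K_2<\cdots$ with $\delta_{K_j}\le8^{-j}$. Define $C$ by the constraints $R_{K_j}\le F_{K_j}^{-1}(1-4^{-j})$ for $j\ge1$. The coefficients $x_k$ are continuous linear functionals, so $C$ is closed, symmetric and convex. A union bound gives $\varphi\ge2/3$. Since $p_{K_j}\le1-4^{-j}$, (2.1) gives $\Delta_{K_j}\ge4^{-j}\varphi$. $\square$

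### 5.2. Finitely many constraints

After discretization, the bounds are imposed at $M$ points. The next estimate extends the $O(\log M)$ bound of [5] to the quantity $J_K$ and keeps track of the risk level $\varepsilon$.

**Proposition 5.4.** *If $C$ is an intersection of $M$ closed half-spaces, then $J_K\le2\varepsilon\log(eM/\varepsilon)$ for every $K$. Consequently,*

$$1-\frac{V_K}{V_{\rm MC}}\le\frac{2\log(eM/\varepsilon)}{\varphi\sqrt K}.$$

*Proof.* A section $A_z\subset\mathbb R^K$ has at most $M$ facets. Let $t_j$ be the offset of the $j$th facet, and let $a_j$ be its $\sigma_{A_z}$-measure multiplied by $\mathsf m(t_j)$. Lemma 3.2 gives $a:=\sum a_j\le1-\gamma(A_z)$. Also $a_j\le\phi(t_j)\mathsf m(t_j)=1-\Phi(t_j)$.

For $t_j\ge0$, the bounds $\mathsf m(t)\ge t/(1+t^2)$ and $1-\Phi(t)\le e^{-t^2/2}$ give $|t_j|/\mathsf m(t_j)\le2\log(e/a_j)$. For $t_j<0$, the same inequality follows from (3.7). Hence

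$$\int|t|\,d\sigma_{A_z}\le2\sum_ja_j\log(e/a_j)\le2a\log(eM/a).$$

The last expression is increasing and concave in $a\in[0,1]$. Average over $z$, and apply (3.6), Jensen's inequality and Theorem 2.2(ii). $\square$

The logarithm is necessary. For $A=\{x_1,\dots,x_M\le t\}$ with $\Phi(t)^M=\varphi$ fixed,

$$I=Mt\phi(t)\Phi(t)^{M-1}\sim2\varphi\log(1/\varphi)\log M\qquad(M\to\infty).$$

As an illustration, the regression experiment in [16] has $M=1024$ and $\varphi\approx0.977$. For these values, Theorem 2.2 and Propositions 4.2 and 5.4 give $1-V_K/V_{\rm MC}\sim c/\sqrt K$ with $1.9\le c\le9.6$.

## 6. Conclusions

The total convex influence determines how quickly the SRD loses its variance advantage, in both finite and infinite stochastic dimension. When the mean is interior, the advantage is $(G'(1)+o(1))/\sqrt{2\pi K}$, so its size is set by the sensitivity of the probability to the noise amplitude. For $M$ affine constraints and $\varphi\ge1/2$, removing a fixed fraction of the variance requires $K=O(\log^2(M/\varepsilon))$, whatever the rank. Open questions include an error term in Theorem 2.2(iii) in terms of the decay of the modes, and whether the best constant in (1.2) is exactly $\sqrt r/4$.

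## Appendix A. Proof of Theorem 2.2

We write $\omega_K$ for $\omega_K(R_K)$. By (3.1), the measure $\varpi=\gamma+\sum_k2^{-k}|\mu_k|$ is finite.

**Step 1: existence of $I$, and part (ii).** By (3.3) and Lemma 3.3, $I_S\ge-N_S\ge-\varepsilon/2$ for every finite $S$. Hence the negative terms of $\sum_k\mathbb E[1_A(1-X_k^2)]$ have sum at least $-\varepsilon/2$. It follows that $I$ exists in $[-\varepsilon/2,\infty]$ and that $I_K\le I+\varepsilon/2$. By Lemma 3.1,

$$I_K\le J_K=I_K+2N_K\le I_K+\varepsilon. \tag{A.1}$$

Part (ii) follows from (3.4), Lemma 2.1(a) and (A.1).

**Step 2: convergence of the boundary measures, and part (i).** If $I=\infty$, then $J_K\to\infty$ by (A.1). Suppose that $I<\infty$, and write $\mu_k=\theta_k\varpi$. Then

$$P_S=\int\Big(\sum_{k\in S}\theta_k^2\Big)^{1/2}d\varpi.$$

Lemma 3.3 gives $\sup_KP_K<\infty$. By monotone convergence, $(\sum_{k\ge1}\theta_k^2)^{1/2}$ is integrable. Dominated convergence then gives $\sup_{K>m}P_{(m,K]}\to0$ as $m\to\infty$. Applying (3.3) and Lemma 3.3 to the block $(m,K]$, we find

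$$\|\lambda_K-\lambda_m\|\le I_K-I_m+2\sqrt{P_{(m,K]}}.$$

Thus $\lambda_K$ converges in total variation to a finite signed measure $\lambda\ll\varpi$, and $J_K\to J=\|\lambda\|$. The rest of (i) follows from (A.1) and the last assertion of Lemma 3.3.

**Step 3: the radius under the boundary measures.** We claim that for every finite positive measure $\eta\ll\varpi$,

$$\eta\circ T_K^{-1}\ \longrightarrow\ \eta(\mathbb R^{\mathbb N})\,\mathcal N(0,1)\quad\text{weakly}. \tag{A.2}$$

First let $\eta\ll\gamma$. If its density depends on finitely many coordinates, (A.2) is the central limit theorem, because those coordinates contribute $o(1)$ to $T_K$. Approximation of the density in $L^1(\gamma)$ gives the general case, as in [14].

Next let $\eta\ll|\mu_k|$. By (3.1), the marginal of $\eta$ on the coordinates other than $x_k$ is absolutely continuous with respect to $\gamma$. The preceding case applies to these coordinates, and $x_k^2/\sqrt{2K}\to0$ pointwise. So (A.2) holds again.

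Every $\eta\ll\varpi$ is a countable sum of measures of these two types, with summable masses. This proves (A.2).

Lemma 2.1(b) and the Jordan decomposition now give

$$\sqrt{2\pi K}\int\omega_K\,d\eta\to\eta(\mathbb R^{\mathbb N})\quad\text{for every finite signed }\eta\ll\varpi. \tag{A.3}$$

Also, the event $\{R_K/\sqrt K\to1\}$ has full $\gamma$-measure and is unchanged when one coordinate is altered. By (3.1), it has full $\varpi$-measure.

**Step 4: part (iii) when $I<\infty$.** By (3.4), Lemma 2.1(a) and (A.3),

$$\sqrt{2\pi K}\,\Delta_K\le\sqrt{2\pi K}\int\omega_K\,d|\lambda|+\sqrt{2\pi}\,\|\lambda_K-\lambda\|\to J.$$

For the lower bound, let $\psi:\mathbb R^m\to[-1,1]$ be continuous, and regard it as a function of $x_1,\dots,x_m$. For $K\ge m$, set

$$\psi_K(x)=\psi\Big(\frac{\sqrt K}{R_K}(x_1,\dots,x_m)\Big),$$

with $\psi_K=0$ where $R_K=0$. This function is constant along the rays of the $K$-dimensional decomposition. By Step 3, $\psi_K\to\psi$ almost everywhere for $|\lambda|$. The lower bound in (3.4) gives

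$$\sqrt{2\pi K}\,\Delta_K\ge\sqrt{2\pi K}\int\omega_K\psi\,d\lambda-\sqrt{2\pi}\Big(\|\lambda_K-\lambda\|+\int|\psi_K-\psi|\,d|\lambda|\Big).$$

By (A.3), the right side tends to $\int\psi\,d\lambda$. Such functions $\psi$ approximate $d\lambda/d|\lambda|$ in $L^1(|\lambda|)$. Taking the supremum over $m$ and $\psi$ gives $\liminf_K\sqrt{2\pi K}\,\Delta_K\ge\|\lambda\|=J$.

**Step 5: part (iii) when $I=\infty$.** Fix $m$ and write $\lambda_K=\lambda_m+\lambda_{(m,K]}$. Use (3.4) with $\psi=1$, together with Lemma 2.1(a) and $N_{(m,K]}\le1/2$. This gives

$$\Delta_K\ge\int\omega_K\,d\lambda_m-\frac1{2\sqrt K}.$$

By (A.3), $\liminf_K\sqrt{2\pi K}\,\Delta_K\ge I_m-\sqrt{\pi/2}$. Letting $m\to\infty$ completes the proof. $\square$

## Appendix B. Proof of Theorem 5.2

We use the following consequence of the monotonicity of secant slopes.

> **(F)** If log-concave functions on $(0,\infty)$ converge pointwise to a positive function $\Lambda$, then all limit points of their one-sided derivatives at $1$ lie in $[\Lambda'(1+),\Lambda'(1-)]$.

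Since $0\in\operatorname{int}C$, the Minkowski functional $|\cdot|_C$ is Lipschitz. The function $G$ is positive and log-concave, hence continuous, so $|\zeta|_C$ has no atom in $(0,\infty)$. Therefore, if $w_j\to\zeta$ in probability and $s_j\to s>0$, then

$$1_{\{w_j\in s_jC\}}\to1_{\{\zeta\in sC\}}\quad\text{in }L^1. \tag{B.1}$$

**Step 1: $I$ lies between the one-sided derivatives.** We have

$$h_m\big((X_1,\dots,X_m)/s\big)=\mathbb P\big(\zeta_m+s(\zeta-\zeta_m)\in sC\mid X_1,\dots,X_m\big).$$

By (B.1) and martingale convergence, this tends to $1_{sA}$ in $L^1$. Hence $\Lambda_m\to G$ pointwise. Since $\Lambda_m'(1)\to I$, (F) gives $G'(1+)\le I\le G'(1-)$. The same argument for $sC$ gives

$$sG'(s+)\le I(sA)\le sG'(s-). \tag{B.2}$$

In particular, $I(sA)$ is finite.

**Step 2: differentiability.** Let $s_j\to1$. We show that $I(s_jA)\to I$. For fixed $m$, (B.1) gives $I_m(s_jA)\to I_m(A)$. Choose $m_j\to\infty$ so slowly that $I_{m_j}(s_jA)\to I$. Then choose $K_j>m_j$ with $I_{K_j}(s_jA)-I(s_jA)\to0$. With $S_j=(m_j,K_j]$, it remains to prove that $I_{S_j}(s_jA)\to0$.

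Let $h^{(j)}$ and $\Lambda^{(j)}$ be the functions of Section 5.1 for the set $s_jA$ and the block $S_j$. Then

$$h^{(j)}(X_{S_j}/s)=\mathbb P\big(\zeta+(s^{-1}-1)(\zeta_{K_j}-\zeta_{m_j})\in s_jC\mid X_{S_j}\big).$$

By (B.1), this differs from $\mathbb E[1_A\mid X_{S_j}]$ by $o(1)$ in $L^1$. The latter tends to $\varphi$ in $L^1$ by (3.8) and the tower property. Thus

$$\Lambda^{(j)}(s)\to\varphi^s,\qquad\mathbb E[h^{(j)}\log h^{(j)}]\to\varphi\log\varphi.$$

By (F), also $(\Lambda^{(j)})'(1)\to\varphi\log\varphi$. Now (5.1) gives $I_{S_j}(s_jA)\to0$.

Let $s\to1$ from each side in (B.2). Since $\log G$ is concave, we obtain $G'(1+)=I=G'(1-)$.

If $G'(1)\le0$, log-concavity would give $G(s)\le\varphi<1$ for all $s\ge1$. This contradicts $G(s)\to1$ as $s\to\infty$. Hence $I>0$, and the limit for $\Delta_K$ follows from Theorem 2.2.

**Step 3: the truncated estimator.** Let $\lambda_K^{\rm tr}$ be the measure $\lambda_K$ for the set $\{x:\sum_{k\le K}x_ke_k\in C\}$. For this set $\rho_{\rm in}=0$. Hence $\lambda_K^{\rm tr}\ge0$, and (3.4) gives

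$$\Delta_K^{\rm tr}=\int\omega_K(R_K)\,d\lambda_K^{\rm tr}.$$

Fix $\tau\in\mathbb R\cup\{\infty\}$. For large $K$, put $\rho_\tau=(K+\tau\sqrt{2K})^{1/2}$ and

$$G_{K,\tau}(s)=\mathbb P(\zeta_K\in sC,\ T_K\le\tau)=\mathbb E\,F_K\big(\min\{s\rho_{\rm out},\rho_\tau\}\big).$$

This function is log-concave in $s$, because $\{T_K\le\tau\}$ is convex. By dominated convergence and (3.5), its left derivative at $1$ is

$$\mathbb E\big[q_K(\rho_{\rm out})1_{\{\rho_{\rm out}\le\rho_\tau\}}\big]=\lambda_K^{\rm tr}\{T_K\le\tau\}.$$

By (B.1), and by (A.2) with $\eta=1_{sA}\gamma$, we have $G_{K,\tau}(s)\to G(s)\Phi(\tau)$. Fact (F) and Step 2 give

$$\lambda_K^{\rm tr}\{T_K\le\tau\}\to I\,\Phi(\tau)\qquad(\tau\in\mathbb R\cup\{\infty\}).$$

Thus the images of $\lambda_K^{\rm tr}$ under $T_K$ converge weakly to $I$ times the standard normal law. Lemma 2.1(b) gives $\sqrt{2\pi K}\,\Delta_K^{\rm tr}\to I$. $\square$
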